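# A short proof that coupled $Q$-learning converges

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the theorem of Carvalho, Melo and Santos that coupled $Q$-learning with linear function approximation converges with probability 1. In an eigenbasis of the feature covariance matrix, every coordinate of the error follows a noisy averaging step. One scalar recursion then gives convergence in mean square, and Doob's inequality turns this into convergence with probability 1. The proof uses no differential equation and no theorem on stochastic approximation. It also shows that the original assumption of two separated time scales is unnecessary.

## 1 Introduction

In this paper, we revisit the convergence of *coupled $Q$-learning* (CQL). Ordinary $Q$-learning can diverge when it is combined with linear function approximation [1]. Inspired by the target network of DQN [14], Carvalho, Melo and Santos [4] introduced CQL, which maintains a main parameter vector and a target parameter vector. Their main theorem states that both converge with probability 1 (*w.p.1*) when the target moves on a slower time scale.

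Their proof follows the o.d.e. method. It verifies the hypotheses of Borkar's two time-scale theorem [2, Chapter 6], and appeals to the Borkar–Meyn theorem [3] for boundedness of the iterates. Later papers that discuss CQL examine its limit and prove convergence of other variants of $Q$-learning [6, 12, 18]. We know of no other proof for CQL itself.

The general theory offers other routes, each with substantial machinery. Boundedness of coupled iterations follows from rescaled o.d.e. arguments of Lakshminarayanan and Bhatnagar [10], recently extended by Mahadevan et al. [13]. Finite-time analyses [5, 7] give rates for suitably chosen step size schedules. Vidyasagar [16] gives a martingale proof for general schedules, assuming Lyapunov functions with Lipschitz gradients. For CQL the natural candidate, the squared tracking error of the fast iterate, is in general not differentiable because of the maximum over actions.

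Our proof does not separate the time scales. It rests on the fact that the eigenvalues of the feature covariance matrix sum to at most 1. This has two consequences for the error, once it is written in the eigenbasis and rescaled:

- The mean update is a contraction in the maximum norm, so the relative speed of the coordinates is irrelevant.
- The same contraction holds for the largest second moment of a coordinate, so stability follows in one line.

Several ingredients come from earlier work. The fixed-point equation and its Euclidean contraction property are from [4]. Maximum-norm contractions with coordinate-dependent step sizes, and the subtraction of accumulated noise, are classical in the tabular setting [9, 15]. Lee and He [11] treat the main and target parameters of a tabular algorithm as one system, with relative weight $\sqrt\gamma$, and we use the same device. Deducing convergence w.p.1 from convergence in mean square goes back to Dvoretzky [8]. Our contribution is the choice of coordinates for CQL and the short argument that it allows.

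**Notation:** Vectors and matrices are bold, and $u_{t,k}$ is the $k$th coordinate of $\boldsymbol u_t$. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the maximum norm.

## 2 Background

Consider a Markov decision problem with countable state space $\mathcal X$, finite action space $\mathcal A$ and discount factor $\gamma\in[0,1)$. A *transition* $(x,a,r,x')$ consists of a state, an action, the reward received and the next state. As in [4], rewards satisfy $|r|\le\rho$ for a constant $\rho$.

### 2.1 Linear function approximation

Given features $\boldsymbol\phi:\mathcal X\times\mathcal A\to\mathbb R^K$, each $\boldsymbol w\in\mathbb R^K$ defines the function $Q_{\boldsymbol w}(x,a)=\boldsymbol\phi(x,a)^\top\boldsymbol w$. After a transition, $Q$-learning moves $Q_{\boldsymbol w}(x,a)$ toward the target $r+\gamma\max_{a'}Q_{\boldsymbol w}(x',a')$. CQL computes this target from a second parameter vector.

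### 2.2 Two textbook facts

Beyond elementary linear algebra and probability, we use only the following.

- *Banach's theorem.* A contraction of $\mathbb R^K$ has exactly one fixed point.
- *Doob's inequality* [17]. A real square-integrable martingale $(S_t)_{t\ge n}$ with $S_n=0$ satisfies $\mathbb E[\sup_{t\ge n}S_t^2]\le4\sum_{t\ge n}\mathbb E[(S_{t+1}-S_t)^2]$.

## 3 Coupled $Q$-learning

Fix any $\boldsymbol u_0,\boldsymbol v_0\in\mathbb R^K$. On receiving the transition $(x_t,a_t,r_t,x_t')$, CQL performs the updates

$$\boldsymbol u_{t+1}=\boldsymbol u_t+\alpha_t\big(\boldsymbol\phi(x_t,a_t)Q_{\boldsymbol v_t}(x_t,a_t)-\boldsymbol u_t\big),\tag{1a}$$

$$\boldsymbol v_{t+1}=\boldsymbol v_t+\beta_t\,\boldsymbol\phi(x_t,a_t)\Big(r_t+\gamma\max_{a'\in\mathcal A}Q_{\boldsymbol u_t}(x_t',a')-Q_{\boldsymbol v_t}(x_t,a_t)\Big).\tag{1b}$$

### 3.1 Convergence analysis

We make three assumptions.

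**(I)** The transitions $(x_t,a_t,r_t,x'_t)$ are independent, with common distribution $\mu$.

**(II)** The matrix $\boldsymbol\Sigma_\mu=\mathbb E_\mu[\boldsymbol\phi(x,a)\boldsymbol\phi(x,a)^\top]$ is invertible, and $\|\boldsymbol\phi(x,a)\|\le1$ for every $(x,a)$.

**(III)** The step sizes are nonnegative numbers with $\sum_t\alpha_t=\sum_t\beta_t=\infty$ and $\sum_t(\alpha_t^2+\beta_t^2)<\infty$.

The limit is described by the map

$$T(\boldsymbol u)=\mathbb E_\mu\Big[\boldsymbol\phi(x,a)\Big(r+\gamma\max_{a'\in\mathcal A}Q_{\boldsymbol u}(x',a')\Big)\Big].$$

**Theorem 1.** *Suppose that (I)–(III) hold. Then $T$ has a unique fixed point $\boldsymbol u^*$. With $\boldsymbol v^*=\boldsymbol\Sigma_\mu^{-1}\boldsymbol u^*$, the iterates (1) converge to $(\boldsymbol u^*,\boldsymbol v^*)$ w.p.1 and in mean square.*

We first compare these assumptions with those of [4]. Assumption (I) is their replay buffer assumption, except that we do not need $\mu$ to agree with the dynamics of the decision problem. Assumption (II) is unchanged. Assumption (III) omits their requirement that $\alpha_t=o(\beta_t)$. Theorem 1 therefore contains [4, Theorem 1], with the same limit. Convergence w.p.1 from a random initial point independent of the transitions follows by conditioning on that point.

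#### 3.1.1 Proof of Theorem 1

*Proof.* Multiplying $\boldsymbol\phi$, $\boldsymbol u_t$ and $\boldsymbol v_t$ by the same orthogonal matrix preserves the updates, the assumptions and the conclusion. We may thus assume that $\boldsymbol\Sigma_\mu=\operatorname{diag}(\sigma_1,\dots,\sigma_K)$. By (II),

$$\sigma_k=\mathbb E_\mu[\phi_k^2]>0,\qquad\sum_{k=1}^K\sigma_k=\mathbb E_\mu[\|\boldsymbol\phi\|^2]\le1.\tag{2}$$

**Step 1: the fixed point.** Since $\|\boldsymbol\phi\|\le1$, the function $\boldsymbol u\mapsto\max_{a'}Q_{\boldsymbol u}(x',a')$ is 1-Lipschitz. Also $\mathbb E_\mu[|\phi_k|]\le\sqrt{\sigma_k}$, so

$$|T_k(\boldsymbol u)-T_k(\boldsymbol u')|\le\gamma\sqrt{\sigma_k}\,\|\boldsymbol u-\boldsymbol u'\|.\tag{3}$$

Squaring, summing over $k$ and using (2) shows that $T$ is a contraction. Hence $\boldsymbol u^*$ exists and is unique, and $u_k^*=\sigma_kv_k^*=T_k(\boldsymbol u^*)$.

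**Step 2: the error recursion.** Let $\mathcal F_t$ be generated by the transitions before time $t$. By (I),

$$\begin{aligned}
\mathbb E[u_{t+1,k}\mid\mathcal F_t]&=(1-\alpha_t)u_{t,k}+\alpha_t\sigma_kv_{t,k},\\
\mathbb E[v_{t+1,k}\mid\mathcal F_t]&=(1-\beta_t\sigma_k)v_{t,k}+\beta_tT_k(\boldsymbol u_t).
\end{aligned}$$

Fix $\kappa\in(\sqrt\gamma,1)$. Define the scaled error $\boldsymbol z_t\in\mathbb R^{2K}$ by

$$z_{t,k}=\frac{\kappa}{\sqrt{\sigma_k}}(u_{t,k}-u_k^*),\qquad z_{t,K+k}=\sqrt{\sigma_k}\,(v_{t,k}-v_k^*),\qquad k=1,\dots,K,$$

and the noise by $\boldsymbol m_{t+1}=\boldsymbol z_{t+1}-\mathbb E[\boldsymbol z_{t+1}\mid\mathcal F_t]$. The two identities above become

$$z_{t+1,i}=(1-\eta_{t,i})z_{t,i}+\eta_{t,i}h_{t,i}+m_{t+1,i},\qquad i=1,\dots,2K,\tag{4}$$

where

$$\eta_{t,k}=\alpha_t,\quad h_{t,k}=\kappa z_{t,K+k},\qquad\eta_{t,K+k}=\beta_t\sigma_k,\quad h_{t,K+k}=\frac{T_k(\boldsymbol u_t)-T_k(\boldsymbol u^*)}{\sqrt{\sigma_k}}.$$

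By (III), $\sum_t\eta_{t,i}=\infty$ for every $i$, and all $\eta_{t,i}$ lie in $[0,1]$ from some time $t_0$ on.

Set $p_t=\max_i\mathbb E[z_{t,i}^2]$. By (3) and $\gamma\le\kappa^2$,

$$h_{t,K+k}^2\le\gamma^2\|\boldsymbol u_t-\boldsymbol u^*\|^2\le\kappa^2\sum_{j=1}^K\sigma_jz_{t,j}^2.$$

Together with (2) and $h_{t,k}=\kappa z_{t,K+k}$, this gives, for every $i$,

$$|h_{t,i}|\le\kappa\|\boldsymbol z_t\|_\infty\qquad\text{and}\qquad\mathbb E[h_{t,i}^2]\le\kappa^2p_t.\tag{5}$$

To bound the noise, note that (1) implies

$$\|\boldsymbol u_{t+1}-\boldsymbol u_t\|+\|\boldsymbol v_{t+1}-\boldsymbol v_t\|\le(\alpha_t+\beta_t)(\rho+\|\boldsymbol u_t\|+\|\boldsymbol v_t\|).$$

In particular, each $p_t$ is finite. The vector $\boldsymbol z_t$ is a fixed invertible affine function of $(\boldsymbol u_t,\boldsymbol v_t)$, and conditional expectation minimizes mean square error. So, for some constant $C$,

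$$\mathbb E[m_{t+1,i}^2]\le\mathbb E[(z_{t+1,i}-z_{t,i})^2]\le\varepsilon_t(1+p_t),\qquad\varepsilon_t=C(\alpha_t^2+\beta_t^2).\tag{6}$$

**Step 3: convergence in mean square.** For $t\ge t_0$, square (4) and take expectations. The cross term with the noise vanishes. Convexity of the square, (5) and (6) give

$$\mathbb E[z_{t+1,i}^2]\le(1-\eta_{t,i})\,\mathbb E[z_{t,i}^2]+\eta_{t,i}\,\kappa^2p_t+\varepsilon_t(1+p_t).\tag{7}$$

Thus $1+p_{t+1}\le(1+\varepsilon_t)(1+p_t)$. Since $\sum_t\varepsilon_t<\infty$, the sequence $(p_t)$ is bounded, and

$$d_n=\sum_{\tau\ge n}\varepsilon_\tau(1+p_\tau)\longrightarrow0.$$

Iterating (7) from a time $n\ge t_0$ yields, for $t\ge n$,

$$\mathbb E[z_{t,i}^2]\le p_n\prod_{\tau=n}^{t-1}(1-\eta_{\tau,i})+\kappa^2\sup_{\tau\ge n}p_\tau+d_n.$$

The product tends to 0 because $\sum_\tau\eta_{\tau,i}=\infty$. Maximize over $i$, let $t\to\infty$, and then let $n\to\infty$. We obtain $\limsup_tp_t\le\kappa^2\limsup_tp_t$, so $p_t\to0$.

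**Step 4: convergence w.p.1.** Fix $n\ge t_0$. For $t\ge n$, let $\boldsymbol s_t=\sum_{\tau=n+1}^t\boldsymbol m_\tau$, and let $b_n=\sup_{t\ge n}\|\boldsymbol s_t\|_\infty$. By (6) and Doob's inequality in each of the $2K$ coordinates, $\mathbb E[b_n^2]\le8Kd_n$.

By (4) and (5), the vector $\boldsymbol y_t=\boldsymbol z_t-\boldsymbol s_t$ satisfies

$$y_{t+1,i}=(1-\eta_{t,i})y_{t,i}+\eta_{t,i}(h_{t,i}-s_{t,i}),\qquad|h_{t,i}-s_{t,i}|\le\kappa\|\boldsymbol y_t\|_\infty+2b_n.$$

Put $c_n=\|\boldsymbol z_n\|_\infty+2b_n/(1-\kappa)$. Then $\|\boldsymbol y_n\|_\infty\le c_n$ and $\kappa c_n+2b_n\le c_n$, so by induction $\|\boldsymbol y_t\|_\infty\le c_n$ for all $t\ge n$. Therefore

$$\limsup_{t\to\infty}\|\boldsymbol z_t\|_\infty\le c_n+b_n\le\|\boldsymbol z_n\|_\infty+\frac{3b_n}{1-\kappa}.$$

As $n\to\infty$, the right-hand side tends to 0 in mean square, because $\mathbb E[\|\boldsymbol z_n\|_\infty^2]\le2Kp_n$ and $\mathbb E[b_n^2]\le8Kd_n$. The left-hand side does not depend on $n$, so it equals 0 w.p.1. $\square$

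### 3.2 Comparison with earlier proofs

The table lists what each proof requires.

| | Proof in [4] | Proof above |
|---|---|---|
| Imported results | Banach's theorem, Borkar's two time-scale theorem, the Borkar–Meyn theorem | Banach's theorem, Doob's inequality |
| Mean dynamics | Four o.d.e.s and three Lyapunov functions | The bounds (5) |
| Stability | A scaling limit for each iterate | $1+p_{t+1}\le(1+\varepsilon_t)(1+p_t)$ |
| Relation between step sizes | $\alpha_t=o(\beta_t)$ | None |

The Borkar–Meyn theorem concerns a single recursion. In [4] it is applied to each iterate while the other is treated as frozen or at equilibrium. Justifying this for the coupled process takes a further result, such as that of [10]. Steps 3 and 4 control both iterates together, so the issue does not arise.

After Step 2, one could also finish by quoting Tsitsiklis's theorems on maximum-norm contractions [15]. Their proofs use a rescaling argument for boundedness and an induction over shrinking boxes for convergence. The second inequality in (5) lets us avoid both. It does not follow from a general maximum-norm contraction, where one can only bound $\mathbb E[h_{t,i}^2]$ in terms of $\mathbb E[\max_jz_{t,j}^2]$. For CQL, $h_{t,i}^2$ is bounded by a combination of the $z_{t,j}^2$ with *deterministic* weights, so the maximum can be taken after the expectation.

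## 4 Conclusions and future work

We proved the convergence theorem for CQL directly from its updates. The argument also covers equal step sizes, and even a target that moves faster than the main parameters. The stability of CQL therefore comes from the form of the target update and the normalization of the features, and does not depend on a slow target. The limit is unchanged, and so is the approximation error discussed in [4, 6].

The proof uses independent sampling to make the noise a martingale difference, and deterministic step sizes to obtain (7). It would be interesting to find an equally short argument for transitions drawn along a single trajectory.

## References

[1] L. Baird. Residual algorithms: Reinforcement learning with function approximation. *ICML*, 1995.

[2] V. S. Borkar. *Stochastic Approximation: A Dynamical Systems Viewpoint*. Cambridge University Press, 2008.

[3] V. S. Borkar and S. P. Meyn. The O.D.E. method for convergence of stochastic approximation and reinforcement learning. *SIAM Journal on Control and Optimization*, 38(2):447–469, 2000.

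[4] D. S. Carvalho, F. S. Melo and P. A. Santos. A new convergent variant of $Q$-learning with linear function approximation. *NeurIPS*, 2020.

[5] S. Chandak, S. U. Haque and N. Bambos. Finite-time bounds for two-time-scale stochastic approximation with arbitrary norm contractions and Markovian noise. arXiv:2503.18391, 2025.

[6] Z. Chen, J. P. Clarke and S. T. Maguluri. Target network and truncation overcome the deadly triad in $Q$-learning. arXiv:2203.02628, 2022.

[7] T. T. Doan. Nonlinear two-time-scale stochastic approximation: Convergence and finite-time performance. arXiv:2011.01868, 2020.

[8] A. Dvoretzky. On stochastic approximation. *Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability*, 1:39–55, 1956.

[9] T. Jaakkola, M. I. Jordan and S. P. Singh. On the convergence of stochastic iterative dynamic programming algorithms. *Neural Computation*, 6(6):1185–1201, 1994.

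[10] C. Lakshminarayanan and S. Bhatnagar. A stability criterion for two timescale stochastic approximation schemes. *Automatica*, 79:108–114, 2017.

[11] D. Lee and N. He. A unified switching system perspective and O.D.E. analysis of Q-learning algorithms. arXiv:1912.02270, 2019.

[12] H.-D. Lim and D. Lee. Regularized Q-learning. arXiv:2202.05404, 2022.

[13] V. Mahadevan, C. Chen, S. D. Liu and S. Zhang. Convergence of two-timescale Markovian stochastic approximations with applications in reinforcement learning. *ICML*, 2026. arXiv:2605.31172.

[14] V. Mnih et al. Human-level control through deep reinforcement learning. *Nature*, 518:529–533, 2015.

[15] J. N. Tsitsiklis. Asynchronous stochastic approximation and Q-learning. *Machine Learning*, 16:185–202, 1994.

[16] M. Vidyasagar. Convergence of two time-scale stochastic approximation: A martingale approach. arXiv:2603.14481, 2026.

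[17] D. Williams. *Probability with Martingales*. Cambridge University Press, 1991.

[18] S. Zhang, H. Yao and S. Whiteson. Breaking the deadly triad with a target network. *ICML*, 2021. arXiv:2101.08862.
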